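# Exponential Lower Bounds for Proper Density Estimation under Log Loss in Non-decomposable Graphical Models, with Application to Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a discrete graphical model in KL-divergence when the estimate must belong to the model and the potentials are unrestricted. For a fixed structure over alphabets of growing size $n$, we show that polynomially many samples suffice if and only if the structure is decomposable. Every other structure requires $2^{\Omega(n^2)}$ samples in the worst case, even if the model is correct and computation is unlimited. For pairwise models with a cycle the exponent is tight up to a constant. The same dichotomy governs concentration of the maximum likelihood fit under arbitrary data distributions, which answers a question raised by Seldin and Tishby (2009).

As an application, we show that estimating an unrestricted Ising model on $d$ spins by an Ising model, to a small constant KL-divergence, takes between $2^{\Omega(d^2)}$ and $2^{O(d^2\log d)}$ samples. An estimator that may leave the model needs only $O(d^2\log d)$.

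## 1 Introduction

A main reason to give a density estimator a factored form is that it should generalize from fewer samples. Seldin and Tishby (2009) made this precise for grid clustering. With no assumption on the data distribution, they bounded the divergence between the factored empirical distribution and the factored true distribution in terms of the sizes of the factors. They then smoothed the factors to obtain guarantees on log loss, and they asked for an extension of the concentration result to graphical models. In this work we determine for which structures such guarantees are possible.

Let $\Delta$ be a collection of $f$ subsets of $\{1,\dots,d\}$, called *facets*, which cover all variables and of which none contains another. Each variable takes $n\ge2$ values. The model $\mathcal M_\Delta$ is the closure of the set of positive distributions of the form

$$q(x)\propto\prod_{F\in\Delta}\psi_F(x_F).$$

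Its tables have $K=\sum_F n^{|F|}$ entries in total. We call $\Delta$ *decomposable* if the facets can be ordered so that, for each $j>1$, the set $S_j=F_j\cap(F_1\cup\dots\cup F_{j-1})$ lies in a single earlier facet. The model whose facets are the maximal cliques of a graph is decomposable exactly when the graph is chordal. A pairwise model is decomposable exactly when its graph is a forest.

For a distribution $p$, let $p_\Delta$ minimize $D(p\|q)$ over $q\in\mathcal M_\Delta$. If $\hat p$ is the empirical distribution of $N$ independent draws from $p$, then $\hat p_\Delta$ is the maximum likelihood fit. An estimator $\hat q$, possibly randomized, is *proper* if its output lies in $\mathcal M_\Delta$. We consider three quantities, measured in nats:

$$R_w(N)=\inf_{\hat q\text{ proper}}\ \sup_{p\in\mathcal M_\Delta}\mathbb E\,D(p\|\hat q),$$

$$R_a(N)=\inf_{\hat q\text{ proper}}\ \sup_{p}\ \big[\mathbb E\,D(p\|\hat q)-D(p\|p_\Delta)\big],$$

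$$\Gamma(N)=\sup_p\ \mathbb E\,D(\hat p_\Delta\|p_\Delta).$$

The first two are the well-specified and the agnostic risk, and $R_w\le R_a$. The third measures the kind of concentration that Seldin and Tishby asked about.

Call a set of variables *missing* if it lies in no facet while each of its proper subsets lies in some facet. Let $\kappa(\Delta)$ be the largest size of a missing set minus one, or $2$ if no missing set has three or more elements.

**Theorem 1** (Dichotomy). *Fix $\Delta$.*

*(a) If $\Delta$ is decomposable, then $R_w$, $R_a$ and $\Gamma$ are at most $K/N$ for all $n$ and $N$.*

*(b) Otherwise there are $c>0$ and $n_0$, depending only on $\kappa=\kappa(\Delta)\ge2$, such that $R_w$, $R_a$ and $\Gamma$ are at least $0.6$ whenever $n\ge n_0$ and $N\le2^{cn^\kappa}$.*

*(c) For every $\Delta$, $n$ and $N$, all three are at most $5(4f)^K N^{-1/8}$.*

Parts (b) and (c) match when no facet has more than $\kappa$ variables. The sample complexity for any fixed accuracy below $0.6$ is then $2^{\Theta(K)}$, exponential in the number of parameters. This covers every pairwise model with a cycle, and the model of all $k$-way interactions among more than $k\ge2$ variables. For example, the four-cycle needs $2^{\Theta(n^2)}$ samples, whereas the larger model obtained by triangulating it needs $O(n^3)$.

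Part (a) is standard; see Dasgupta (1997) and Bhattacharyya et al. (2021) for related results on Bayesian networks and trees. Our main contributions are part (b) and its counterpart for binary variables in Section 6.

The polynomial KL guarantees we know of for proper estimation in models with cycles depend on a lower bound on conditional probabilities (Abbeel et al., 2006) or on the norm of the parameters (Dudík et al., 2007). In total variation no such condition is needed (Devroye et al., 2020). Theorem 1 shows that under log loss some condition is unavoidable. The exponential lower bounds of Santhanam and Wainwright (2012) concern recovery of an unknown graph, whereas our graph is given. Gaps between proper and improper learning are known for logistic regression, in terms of a bound on the weights (Hazan et al., 2014; Foster et al., 2018).

Three geometric results are closer to our method. Straszak and Vishnoi (2019) relate the stability of maximum entropy distributions to the facet coefficients of the marginal polytope, and show that some 0/1 polytopes require very large parameters. De Loera and Onn (2006) show that three-way tables with fixed two-way marginals admit arbitrarily complicated moves. Rauh (2011) expresses the largest divergence from an exponential family through pairs of disjointly supported distributions with equal moments. We add a construction that packs $\Omega(n^\kappa)$ doubling steps into alphabets of size $n$, and an argument that turns it into a statistical lower bound inside the model.

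## 2 The Law of Large Numbers for Factored Distributions

This section collects the positive results, all of which follow from known arguments. The *fiber* of a distribution $\rho$ is the set of distributions that have the same marginal as $\rho$ on every facet.

**Theorem 2** (see Della Pietra et al., 1997; Csiszár and Shields, 2004). *The fiber of $\rho$ contains exactly one member of $\mathcal M_\Delta$, namely $\rho_\Delta$. It is the unique member of the fiber with maximal entropy, and for every $q\in\mathcal M_\Delta$:*

$$D(\rho\|q)=D(\rho\|\rho_\Delta)+D(\rho_\Delta\|q).\tag{1}$$

Taking $q$ uniform in (1) gives $-\mathbb E_\rho\ln\rho_\Delta=H(\rho_\Delta)$. Note also that a distribution which is alone in its fiber belongs to $\mathcal M_\Delta$.

The method of types applies to every structure.

**Theorem 3.** *For every $\Delta$ and every $p\in\mathcal M_\Delta$:*

$$\mathbb E\,e^{ND(\hat p_\Delta\|p)}\le(N+1)^K.\tag{2}$$

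*Moreover, there is an estimator $\hat q$, in general not proper, such that for every $p$:*

$$\mathbb E\,D(p\|\hat q)-D(p\|p_\Delta)\le\frac{K\ln(N+2)}{N+1}.\tag{3}$$

*Proof.* Group the sequences of length $N$ by their marginal counts on the facets. There are at most $(N+1)^K$ groups, and each $q\in\mathcal M_\Delta$ gives equal probability to the sequences in a group. Hence

$$\sum_{x^N}\max_{q\in\mathcal M_\Delta}q(x^N)\le(N+1)^K.$$

By (1), the ratio of $\max_q q(x^N)$ to $p(x^N)$ is $e^{ND(\hat p_\Delta\|p)}$, which proves (2).

For (3), normalize the maximized likelihoods of sequences of length $N+1$ (Shtarkov, 1987). On every sequence, the log loss of the resulting distribution exceeds that of $p_\Delta$ by at most $K\ln(N+2)$. Let $\hat q$ be the average of its $N+1$ successive conditional distributions along the sample, and use convexity of the divergence. $\square$

Thus the lower bounds for $\Gamma$ must use distributions outside the model, and those for $R_w$ must use properness.

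**Theorem 4.** *If $\Delta$ is decomposable, then $\Gamma(N)\le K/N$ and $R_a(N)\le K/N$.*

*Proof.* With $S_1=\emptyset$ we have $\rho_\Delta=\prod_j\rho(x_{F_j\setminus S_j}\mid x_{S_j})$ (Lauritzen, 1996). Let $q_j$ be distributions on the variables of $F_j$, and put $q=\prod_jq_j(x_{F_j\setminus S_j}\mid x_{S_j})$. By the chain rule,

$$D(\rho_\Delta\|q)\le\sum_jD(\rho_{F_j}\|q_j).\tag{4}$$

Write $m_j=n^{|F_j|}$. First take $\rho=\hat p$ and $q_j=p_{F_j}$. The $j$-th term is at most the $\chi^2$-divergence, whose expectation is at most $m_j/N$. This bounds $\Gamma$.

Next take $\rho=p$ and $q_j=(N\hat p_{F_j}+1)/(N+m_j)$. Then $q$ is proper, and by (1) its excess risk is the left side of (4). A binomial variable $Y$ with parameters $N$ and $\theta$ satisfies $\mathbb E[\theta/(Y+1)]\le1/(N+1)$. By Jensen's inequality the $j$-th term therefore has expectation at most $\ln\frac{N+m_j}{N+1}\le m_j/N$. $\square$

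This proves Theorem 1(a).

## 3 An Obstruction to Generalization

We look for two nearly identical members of the model whose average is far from the model.

**Definition.** A *trap of depth $\eta>0$* is a distribution $\nu$ with two cells $A\ne B$ such that $\nu(A)=\nu(B)=\eta$ and:

- **(T1)** $\nu_\Delta=(\nu+\nu')/2$ for a distribution $\nu'$ whose support is disjoint from that of $\nu$.
- **(T2)** Every distribution that is supported in $\operatorname{supp}\nu$ and vanishes at $A$ or at $B$ is alone in its fiber.

For three bits with all pairwise interactions, the uniform distribution on strings of even parity is a trap of depth $1/4$. The difficulty is to make $\eta$ exponentially small.

**Theorem 5.** *If $\mathcal M_\Delta$ has a trap of depth $\eta$, then*

$$R_w(N)\ge(1-2N\eta)\ln2,\qquad\Gamma(N)\ge(1-N\eta)\ln2.\tag{5}$$

*In addition, every estimator of $p_\Delta$, proper or not, has expected total variation error at least $(1-2N\eta)/4$ for some $p$.*

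*Proof.* Let $p_A$ be obtained from $\nu$ by moving the mass of $B$ to $A$, and let $p_B$ be obtained by the opposite move. By (T2) both belong to $\mathcal M_\Delta$. Their average is $\nu$. By convexity, (1) and (T1), every $q\in\mathcal M_\Delta$ satisfies

$$\tfrac12D(p_A\|q)+\tfrac12D(p_B\|q)\ge D(\nu\|q)\ge D(\nu\|\nu_\Delta)=\ln2.\tag{6}$$

A sample that contains neither $A$ nor $B$ has the same probability under $p_A$, $p_B$ and $\nu$. Such samples have total probability at least $1-2N\eta$. Averaging (6) over them, and over the randomness of the estimator, gives the first bound.

Now let $p=\nu$. With probability at least $1-N\eta$ the sample misses $A$, and then $\hat p_\Delta=\hat p$ by (T2). Since $\nu_\Delta$ gives mass $1/2$ to $\operatorname{supp}\nu$, we have $D(\hat p\|\nu_\Delta)\ge\ln2$. This gives the second bound.

Finally, $\nu_\Delta$ and $(p_A)_\Delta=p_A$ are at total variation distance at least $1/2$. The last claim follows from the triangle inequality on the samples that miss $A$ and $B$. $\square$

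Both bounds in (5) exceed $0.6$ when $N\le1/(16\eta)$.

The zeros of $p_A$ and $p_B$ are not essential. The risk of a fixed estimator is lower semicontinuous in $p$, so its supremum over the strictly positive members of the model equals its supremum over $\mathcal M_\Delta$. Also, since estimators may be randomized, the bound applies to the averaged loss $\mathbb E_{q\sim Q}D(p\|q)$ of any data-dependent posterior $Q$ over the model.

We will carry traps from one model to another by the following observation, which holds because (T1) and (T2) refer only to fibers and entropies.

**Transfer principle.** Let $\iota$ be an injection from the cells of one model to the cells of another, and let $\nu$ be a trap of the first. Suppose that $\iota$ maps the fiber of $\rho$ onto the fiber of $\iota(\rho)$ for every $\rho$ supported in $\operatorname{supp}\nu$. Then $\iota(\nu)$ is a trap of the same depth.

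## 4 Smoothing

Before constructing deep traps we show that exponentially many samples always suffice. The estimator is the maximum likelihood fit to a smoothed sample. Let $m=n^d$ be the number of cells.

**Theorem 6.** *For every $\Delta$, both $R_a(N)$ and $\Gamma(N)$ are at most $5m^2f^{K/4}N^{-1/8}$.*

Since the facets cover the variables, $m\le2^K$. Hence Theorem 6 implies Theorem 1(c).

*Proof.* We need a modulus of continuity for the maximal entropy.

**Lemma 1.** *For all distributions $\rho$ and $\rho'$:*

$$|H(\rho_\Delta)-H(\rho'_\Delta)|\le m^{3/2}f^{K/4}\|\rho-\rho'\|_1^{1/2}.$$

*Proof of Lemma 1.* We use the following sensitivity theorem (Cook et al., 1986; Schrijver, 1986, Theorem 10.5). Let $G$ be an integer matrix with $m$ columns and all minors at most $\beta$ in absolute value. If $G\mu\le b$ and the system $G\mu'\le b'$ is feasible, then it has a solution with $\|\mu-\mu'\|_\infty\le m\beta\|b-b'\|_\infty$.

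The matrix that maps a distribution to its facet marginals has $K$ rows and $f$ ones in each column. By Hadamard's inequality its minors are at most $f^{K/2}$. Appending its negative and the nonnegativity constraints preserves this bound. So the fiber of $\rho'$ contains some $\mu'$ with

$$\|\rho_\Delta-\mu'\|_\infty\le mf^{K/2}\|\rho-\rho'\|_1.$$

Since $\int_0^1(1+\ln u)^2du=1$, the Cauchy–Schwarz inequality gives $|u\ln u-v\ln v|\le|u-v|^{1/2}$ on $[0,1]$. Therefore

$$H(\rho'_\Delta)\ge H(\mu')\ge H(\rho_\Delta)-m\|\rho_\Delta-\mu'\|_\infty^{1/2}.$$

Exchanging $\rho$ and $\rho'$ completes the proof. $\square$

We return to Theorem 6. By (1), $\mathbb E\,D(\hat p_\Delta\|p_\Delta)=H(p_\Delta)-\mathbb E\,H(\hat p_\Delta)$. The bound on $\Gamma$ follows from Lemma 1 and $\mathbb E\|\hat p-p\|_1\le\sqrt{m/N}$.

For $R_a$ we may assume $N\ge16$, since otherwise the uniform distribution meets the bound. Put $\gamma=N^{-1/4}$, $\tilde p=(1-\gamma)\hat p+\gamma/m$ and $q=\tilde p_\Delta$. From $-\mathbb E_{\tilde p}\ln q=H(q)\le\ln m$ we obtain

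$$-\ln q(x)\le\frac{m\ln m}{\gamma}\quad\text{for all }x,\qquad-\mathbb E_{\hat p}\ln q\le H(q)+2\gamma\ln m.$$

The excess risk is thus

$$-\mathbb E_p\ln q-H(p_\Delta)\le H(\tilde p_\Delta)-H(p_\Delta)+2\gamma\ln m+\frac{m\ln m}{\gamma}\|\hat p-p\|_1.$$

We have $\mathbb E\|\tilde p-p\|_1\le3\sqrt m\,\gamma$. By Lemma 1 the expected excess risk is at most

$$\sqrt3\,m^{7/4}f^{K/4}\gamma^{1/2}+2\gamma\ln m+m^{3/2}\gamma\ln m\le5m^2f^{K/4}N^{-1/8}.\qquad\square$$

## 5 Lower Bound for Non-decomposable Models

Fix $k\ge2$. Let $\Delta^k$ be the structure on $k+1$ variables $x_1,\dots,x_k,z$ whose facets are all subsets of size $k$. Thus $\Delta^2$ is the pairwise model on a triangle.

**Theorem 7.** *Let $a=k\cdot112^k$. Let $y_0,\dots,y_T$, with $T\ge1$, be a self-avoiding nearest-neighbor path in the grid $\{0,\dots,s-1\}^k$. Then for every $n\ge as$ the model $\Delta^k$ has a trap of depth at most $2^{-(T+1)}$.*

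The proof occupies Sections 5.1–5.3. We first find a linear relation among small signed tables on $x_1,\dots,x_k$ whose weights double at each step of the path. We then assign these tables to values of $z$ so that tables sharing a value cannot interact.

### 5.1 The Board

Each of $x_1,\dots,x_k$ uses symbols $(i,\alpha)$, with *position* $i\in\{0,\dots,s-1\}$ and *type* $\alpha\in\{0,1,2,3\}$. The *board* is the set of $k$-tuples of symbols. The *site* of a board cell is its vector of positions. For $t<T$, *domino $t$* is the set of cells with site $y_t$ or $y_{t+1}$. It is a product set.

A *move* is a signed table on the board of the form

$$M=\bigotimes_{v=1}^k(e_{a_v}-e_{b_v}),\qquad a_v\ne b_v,$$

where $e_b$ is the indicator of the symbol $b$. It equals $\pm1$ on a *box* of $2^k$ cells and sums to zero along every axis-parallel line. Conversely, a table on a box with zero line sums is a multiple of the corresponding move. For $k=2$ a move is a $2\times2$ checkerboard.

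We mark some cells as *guards*. For $t<T$, let $v$ be the coordinate in which $y_t$ and $y_{t+1}$ differ, and fix another coordinate $u$. Write $[\alpha,\beta]_t$ for the cell at site $y_t$ with type $\alpha$ in coordinate $u$, type $\beta$ in coordinate $v$, and type 1 in all others. The guards at this site are

$$g_t=[1,1]_t,\qquad[1,2]_t,\qquad[2,1]_t,\qquad[2,3]_t,\qquad[1,3]_t.$$

The only guard at $y_T$ is the cell $g_T$ with all types equal to 1. No guard contains a symbol of type 0.

### 5.2 A Relation with Exponential Weights

**Lemma 2.** *There is a set $\mathcal C$ of moves, each contained in a domino, and there are weights $w_M>0$ with $\sum_{M\in\mathcal C}w_MM=0$, such that:*

*(i) two members of $\mathcal C$, the source and the sink, satisfy $w_{\rm sink}=2^Tw_{\rm source}$;*

*(ii) if $\sum_{M\in\mathcal C}u_MM=0$ with all $u_M\ge0$ and $u_{\rm source}=0$, then $u=0$.*

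*Proof.* We describe a table by its restriction to the guards, written as a formal sum of guards.

Suppose two guards $g,g'$ in a domino differ in exactly one coordinate. Then some move in that domino restricts to $g-g'$. Indeed, use their two symbols in that coordinate. In every other coordinate use their common symbol and the type-0 symbol at the same position. All remaining cells of the box contain a type 0, so they are not guards.

Similarly, at site $y_t$ take types 1 and 2 in coordinates $u$ and $v$, and types 1 and 0 elsewhere. This move restricts to $g_t-[1,2]_t-[2,1]_t$, because $[2,2]_t$ is not a guard.

Domino $t$ therefore contains five moves with the following restrictions.

| Restriction to the guards | Multiplicity |
|---|---|
| $g_t-[1,2]_t-[2,1]_t$ | 1 |
| $[2,1]_t-[2,3]_t$ | 1 |
| $[2,3]_t-[1,3]_t$ | 1 |
| $[1,2]_t-[1,3]_t$ | 1 |
| $[1,3]_t-g_{t+1}$ | 2 |

Their sum $\Sigma_t$, with these multiplicities, restricts to $g_t-2g_{t+1}$.

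Let $E_t$ be the move at site $y_t$ with types 1 and 0 in every coordinate. It restricts to $g_t$. The table $U_t=E_t-2E_{t+1}-\Sigma_t$ is supported in domino $t$, has zero line sums, and vanishes on the guards. Let $o_1,\dots,o_k$ be the type-0 symbols of site $y_t$. The zero line sums give the expansion

$$U_t=\sum_{x:\ x_j\ne o_j\text{ for all }j}U_t(x)\bigotimes_{j=1}^k(e_{x_j}-e_{o_j}).$$

Each nonzero term is a positive multiple of a move that lies in the domino and vanishes on all guards. Call these moves *free*.

Take $-E_0$ as the source and $E_T$ as the sink. By telescoping,

$$(-E_0)+\sum_{t=0}^{T-1}2^t(\Sigma_t+U_t)+2^TE_T=0.\tag{7}$$

This is a relation with nonnegative weights among the source, the sink, the tabulated moves and the free moves.

Now consider any linear relation among these moves, and evaluate it at the guards. The free moves do not contribute. The guard $g_0$ shows that the first move of domino 0 has the weight of the source. The other four guards at $y_t$ show that the first four moves of domino $t$ have equal weights and that the fifth has twice that weight. The guard $g_{t+1}$ passes the doubled weight to the next domino, or to the sink. Hence every relation satisfies (i).

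Among the nonnegative relations with positive source weight, choose one, $w$, with minimal support. Let $\mathcal C$ be that support. If some $u\ne0$ violated (ii), we could subtract from $w$ the largest multiple of $u$ that keeps it nonnegative. This would shrink the support without changing the source weight, a contradiction. $\square$

### 5.3 Construction of the Trap

The set $\mathcal C$ may contain order $s^k$ moves, but $z$ has only order $s$ values. Many moves must therefore share a value of $z$.

Attach each $M\in\mathcal C$ to a domino containing it. The *corner* $y(M)$ is the coordinatewise minimum of the two sites of that domino. The *level* $\ell(M)$ is the sum of the coordinates of the corner. The *shape* of $M$ is the move obtained by subtracting $y(M)$ from all positions. Define the label

$$z(M)=\big(\ell(M),\ \ y(M)\bmod2,\ \ \text{shape of }M\big).$$

There are at most $56^k$ shapes, so there are at most $112^k$ labels on each level. Give a label of level $\ell$ the position $\lfloor\ell/k\rfloor$. Then each of the $k+1$ variables uses at most $a$ symbols at each of $s$ positions, and alphabets of size $n\ge as$ suffice. Unused symbols have zero marginal probability throughout and can be ignored.

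Let $\widetilde M$ be the table that equals $M$ on the slice $z=z(M)$ and zero elsewhere. Let $S$ be the union of the supports of the tables $\widetilde M$.

**Lemma 3.** *The tables $\widetilde M$ have disjoint supports. If $\rho$ is supported in $S$ and $\mu$ is in its fiber, then*

$$\mu=\rho+\sum_{M\in\mathcal C}u_M\widetilde M\quad\text{for some }u\text{ with}\quad\sum_{M\in\mathcal C}u_MM=0.\tag{8}$$

*Proof.* Two distinct moves with the same label have distinct corners with equal sums and equal parities. The corners therefore differ by at least 2 in at least two coordinates. Hence the boxes are disjoint, and no axis-parallel line of the board meets both.

Let $|x|$ be the sum of the positions of a board cell $x$, and let $\ell(z)$ be the level of a label $z$. Put

$$\varphi(x,z)=\big(|x|-\ell(z)\big)\big(|x|-\ell(z)-1\big).$$

As a product of consecutive integers, $\varphi$ is nonnegative. It vanishes on $S$. It is also a sum of functions of at most two variables, so its expectation is constant on fibers. Hence $\mathbb E_\mu\varphi=0$, and

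$$|x|\in\{\ell(z),\ell(z)+1\}\quad\text{whenever }\mu(x,z)>0.\tag{9}$$

Take $(x,z)$ with $\mu(x,z)>0$. By the marginal on $(x_1,\dots,x_{k-1},z)$, some move $M$ with label $z$ uses the symbols $x_1,\dots,x_{k-1}$. By the marginal on $(x_k,z)$, some move $M'$ with label $z$ uses the symbol $x_k$. The two moves have the same shape. So shifting the position of $x_k$ by $y(M)_k-y(M')_k$ turns $x$ into a cell $x'$ of the box of $M$.

This shift is even. But $|x|$ and $|x'|$ both lie in $\{\ell(z),\ell(z)+1\}$, so the shift is zero. Thus $x=x'$, and $\mu$ is supported in $S$.

The facets containing $z$ force $\mu-\rho$ to have zero line sums in every slice. No line meets two boxes of a slice, so on each box $\mu-\rho$ is a multiple $u_M\widetilde M$. The remaining facet $\{x_1,\dots,x_k\}$ gives $\sum_Mu_MM=0$. $\square$

*Proof of Theorem 7.* Scale the weights so that $2^{k-1}\sum_Mw_M=1$. Let $\nu$ put mass $w_M$ on each negative cell of $\widetilde M$. Let $\nu'$ put mass $w_M$ on each positive cell. These distributions have disjoint supports. They lie in the same fiber, because all facet marginals of $\nu'-\nu=\sum_Mw_M\widetilde M$ vanish.

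Let $A$ and $B$ be two negative cells of the source. By Lemma 2(i),

$$\nu(A)=\nu(B)=2^{-T}w_{\rm sink}\le2^{-(T+1)}.$$

By (8), all members of the fiber of $\nu$ give the same mass to each box. The member $(\nu+\nu')/2$ is uniform within each box, so it has maximal entropy. This proves (T1).

Let $\rho$ be supported in $\operatorname{supp}\nu$ and vanish at $A$ or at $B$. Write a member $\mu$ of its fiber as in (8). Since $\rho$ vanishes on all positive cells, $u_M\ge0$ for every $M$. Since it also vanishes on a negative cell of the source, $u_{\rm source}\le0$. Lemma 2(ii) gives $u=0$. This proves (T2). $\square$

### 5.4 Arbitrary Non-decomposable Models

*Proof of Theorem 1(b).* Let $s=\lfloor n/a\rfloor\ge2$. The grid has a path through all its sites, so $\Delta^k$ has a trap of depth at most $2^{-s^k}$. By Theorem 5 it is enough to transfer this trap, with $k=\kappa$, to $\Delta$.

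Join two variables by an edge if they share a facet. The structure $\Delta$ is decomposable if and only if this graph is chordal and each of its cliques lies in a facet (Beeri et al., 1983). A minimal clique that lies in no facet is a missing set of size at least three. So there are two cases.

*There is a missing set of size at least three.* Take a largest one, of size $\kappa+1$. Let $\iota$ place the variables of $\Delta^\kappa$ on this set and fix all other variables. The marginals force the other variables to remain fixed throughout the fiber. Every facet meets the missing set in a proper subset, and every proper subset lies in a facet. The remaining marginal constraints are therefore exactly those of $\Delta^\kappa$.

*There is no such set.* Then $\kappa=2$, and there is a chordless cycle $v_1,\dots,v_l$ with $l\ge4$. Let $\iota$ put $x_1$ on $v_1$, put $x_2$ on $v_2$, put $z$ on each of $v_3,\dots,v_l$, and fix the other variables. Every facet meets the cycle in at most a vertex or an edge, and every edge lies in a facet. The marginals enforce the fixed values and the equalities among $v_3,\dots,v_l$. The edges $v_1v_2$, $v_2v_3$ and $v_lv_1$ carry exactly the three marginals of $\Delta^2$.

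In both cases the transfer principle applies. $\square$

## 6 Application to Ising Models

We now keep the variables binary and let their number $d$ grow. The *order-$k$ model* has all sets of $k$ spins as facets. For $k=2$ it is the Ising model with arbitrary couplings and external fields. The *Ising chain of range $r$* has the pairs $\{i,j\}$ with $1\le|i-j|\le r$ as facets.

**Theorem 8.** *(a) For each $k\ge2$ there are $c>0$ and $d_0$ such that, for $d\ge d_0$ and $N\le2^{cd^k}$, the order-$k$ model satisfies*

$$R_w(N)\ge\max\left\{0.6,\ \frac{c\,d}{(\ln(Nd))^{1/k}}\right\}.\tag{10}$$

*(b) There are absolute constants $c>0$ and $r_0$ such that, for $r_0\le r\le d$ and $N\le2^{crd}$, the Ising chain of range $r$ satisfies $R_w(N)\ge0.6$.*

*In both cases also $\Gamma(N)\ge0.6$.*

By Theorem 1(c), the exponents $d^k$ and $rd$ are tight up to a factor $O(\log d)$.

Note that the uniform distribution has risk at most $d\ln2$. So for Ising models and polynomial $N$, no proper estimator improves on ignoring the data by more than a factor $O(\sqrt{\log d})$ in the worst case. Note also that a chain of range $r_0$ is a Markov chain of order $r_0$. Fitted as a Markov chain it needs $O(d)$ samples by Theorem 1(a), while fitted as an Ising chain it needs $2^{\Omega(d)}$.

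*Proof.* Take the trap of Theorem 7 with $n=as$, and write $x_{k+1}$ for $z$. Number the symbols of each variable by $1,\dots,n$, giving those at position $i$ numbers in $(ai,a(i+1)]$. Let $\iota$ encode a cell by the spins

$$\sigma_{v,u}=\mathbf 1\{x_v\ge u\},\qquad1\le v\le k+1,\quad1\le u\le n,$$

and fix any remaining spins. The conditions $\sigma_{v,1}=1$ and $\sigma_{v,u}\ge\sigma_{v,u+1}$ are enforced by pair marginals. Whenever these pairs lie in facets, every member of the fiber of $\iota(\rho)$ therefore has the form $\iota(\mu)$.

*Part (a).* Any $k$ spins depend on at most $k$ variables. Conversely, their marginals determine the joint distribution function of any $k$ variables. So the transfer principle applies. Take $s=\lfloor d/(a(k+1))\rfloor$ and a path through all sites. We obtain $c_1>0$ and $d_1$ such that the order-$k$ model on $d\ge d_1$ spins has a trap of depth at most $2^{-c_1d^k}$. Theorem 5 gives the bounds of $0.6$.

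For the second term in (10), put

$$d'=\max\left\{d_1,\ \left\lceil\big(\log_2(4Nd)/c_1\big)^{1/k}\right\rceil\right\}.$$

If $c$ is small and $d_0$ is large, then $d'\le d$. Form $L=\lfloor d/d'\rfloor$ blocks of $d'$ spins and fix the rest. Each block has a trap $\nu$ of depth $\eta\le1/(4Nd)$.

Consider the $2^L$ product distributions that use $p_A$ or $p_B$ in each block. They belong to the model, and their average is $\nu^{\otimes L}$. The distribution $(\nu_\Delta)^{\otimes L}$ belongs to the model and has the same order-$k$ marginals as $\nu^{\otimes L}$, so it is the projection of $\nu^{\otimes L}$. As in (6), the average divergence of the $2^L$ products from any member of the model is at least $L\ln2$.

All these products give the same probability to a sample in which no block shows $A$ or $B$. Such samples have total probability at least $1-2NL\eta\ge1/2$. Hence $R_w(N)\ge(L\ln2)/2$, which gives (10).

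*Part (b).* Let $k=2$ and $r_0=12a+2$. Let $h\ge3$ be the largest odd integer with $3a(h+1)+2\le r$. Put $b=\lfloor d/(3ah)\rfloor\ge1$ and $s=bh$.

Place $b$ squares of side $h$ along the diagonal of the grid. Traverse each square row by row, in alternating directions, from its first corner to the opposite one. Reach the next square in two steps. This path has at least $bh^2$ sites, and the two coordinates of each site differ by at most $h-1$.

For a cell of $S$ with site $(i,j)$, the position of its label lies between $\min(i,j)-1$ and $\max(i,j)$. Hence the trap is supported in the band where

$$|x_v-x_{v'}|\le W=a(h+1)\quad\text{for all }v,v'.$$

Put $\sigma_{v,u}$ at place $3(u-1)+v$ of the chain. Every pair of distinct spins $\sigma_{v,u},\sigma_{v',u'}$ with $|u-u'|\le W$ is then a facet.

Let $\rho$ be supported in the band, and let $\iota(\mu)$ be in the fiber of $\iota(\rho)$. The facet marginals give $\mu(x_v\ge u,\ x_{v'}<u-W)=0$, so $\mu$ is also supported in the band. They determine $\mu(x_v\ge u,\ x_{v'}\ge u')$ directly when $|u-u'|\le W$. When $u'<u-W$ this probability equals $\mu(x_v\ge u)$, which they also determine, and the case $u<u'-W$ is symmetric. So $\mu$ is in the fiber of $\rho$. The converse holds because two spins depend on at most two variables.

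The transfer principle gives a trap of depth at most $2^{-bh^2}$. Since $bh^2\ge9$ and $bh^2\ge dh/(6a)$, the quantity $bh^2-4$ is at least a constant multiple of $rd$. Theorem 5 completes the proof. $\square$

## 7 Discussion

For a fixed structure and growing alphabets, polynomial guarantees of the kind obtained by Seldin and Tishby hold exactly for decomposable models. Every other structure contains two distributions that cannot be told apart from fewer than exponentially many samples, and that no single member of the model predicts well. Under misspecification the best-fitting member cannot be estimated even in total variation. Parameter counting thus describes the worst-case generalization of proper estimators only for decomposable structures, and enlarging a correct model can reduce its sample complexity exponentially.

The lower bounds are worst-case and asymptotic, and our constants are poor. They rely on unrestricted potentials, so they do not conflict with bounds that depend on the norm of the parameters. The bounds on prediction do not apply to mixtures of members of the model, or to other improper estimators such as the one in Theorem 3.

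Two quantitative questions remain open. When some facets have more than $\kappa$ variables, the exponents in Theorem 1(b) and (c) do not match. For Ising models there is a gap of $\log d$ in the exponent, and we do not know which sparse graphs with cycles admit polynomial sample complexity when the variables are binary.
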